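\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\Haus}{\operatorname{Haus}}

\title{Estimation of Riemannian Quantities without Reach:\\ The Exact Number of Density Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a compact $d$-dimensional $C^k$ manifold immersed in $\R^D$, sampled from a density that is only bounded above and below, and observed through Gaussian noise of known level $\sigma$. Up to $m$ sheets may cross, touch or coincide, so the reach may vanish. We show that finitely many derivatives of the noisy log-density at one point of a fixed neighborhood determine the dimension exactly, and the tangent spaces and second fundamental forms of the nearest sheets with errors $O(\sigma^{k-1})$ and $O(\sigma^{k-2})$. These orders are optimal. Our main result counts the derivatives required. Near a point where at most $m$ sheets meet, and for $d\ge2$, the optimal orders are attainable if and only if one uses derivatives up to order at least
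\[
(k-1)\min\{2^m,\;3\cdot2^{m-2}+2\}.
\]
At the sample level we obtain rates whose exponents do not involve $D$, and we prove that they are minimax optimal in an explicit range of the parameters.
\end{abstract}

\section{Introduction}
High-dimensional data are often modeled as noisy observations of a low-dimensional manifold $M$, and most theory for this model assumes positive reach. That assumption bounds the curvature, and it also keeps different parts of $M$ apart. The second requirement fails for crossing trajectories, for touching classes, and for many projections of embedded manifolds. It is therefore natural to ask which geometric quantities remain identifiable without it, and how much information about the data distribution is needed to identify them.

Under positive reach, recovery of the set $M$ from Gaussian noise has been studied by \citet{Genovese2012}, \citet{Yao2023}, \citet{LiYao2026} and \citet{QiaoYao2026}, among others. The last paper finds the minimax Hausdorff rate for $C^2$ manifolds at a critical noise level. For tangent spaces and curvature, \citet{AamariLevrard2019} obtain nearly minimax rates on $C^k$ manifolds under small bounded noise.

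Our starting point is the work of \citet{ChenLiYao2026}. They take the uniform measure on an embedded $C^k$ manifold, $k\ge6$, and use three derivatives of the logarithm of the noisy density $P_\sigma$ at a point $y$. They recover the tangent space with error $O(\sigma^2)$, the second fundamental form with error $O(d(y,M)+\sigma^2)$, and the dimension when $\sigma$ and $d(y,M)$ both tend to zero. With $N$ samples, the first two errors increase by terms of order $(\log N/N)^{2/(D+8)}$ and $(\log N/N)^{2/(D+10)}$. Their argument uses a spectral gap of the Hessian, which no longer identifies a tangent space where sheets cross.

Several papers allow singular supports. \citet{AamariBerenfeld2024} estimate unions of immersed $C^2$ manifolds and their tangent spaces from noiseless samples. \citet{Martinez2026} treat stratified spaces under a transversality condition. \citet{BrosseDalalyan2026} give small-noise expansions at boundaries and corners. \citet{ZhaoNi2026a,ZhaoNi2026b} recover the directions and curvatures of branches at a junction from queries of the score field. Here we seek bounds that are uniform over all relative positions of the sheets, including tangencies of any order, from derivatives at a single point.

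We use no asymptotic expansion of $P_\sigma$. The derivatives of $\log P_\sigma$ at $y$ encode the moments of the clean point given the observation $y$, and we construct polynomials that are small on all true sheets and large on a false one. Products of squared factors play this role for finite mixtures \citep{Lindsay1989,WuYang2020}, where the hierarchy of distances between atoms is also known to matter \citep{HeinrichKahn2018}. The additional difficulty is that a $C^k$ sheet is algebraic only up to an error $\sigma^k$. A distant sheet can use this slack to imitate many atoms at once, so each further sheet roughly doubles the degree that is needed.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:poly} relates density derivatives to separating polynomials. Sections~\ref{sec:pop} and~\ref{sec:sample} state the population and sample-level results. Theorems are proved in Section~\ref{sec:proofs} and lemmas in the appendices.

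\subsection{Main Results}
Let $M$ be a compact immersed $C^k$ manifold, $k\ge3$, with curvature at most $1/\tau$. Suppose that each point of $\R^D$ has at most $m$ normal projections onto $M$ at distance less than $\tau$. Manifolds of reach $\tau$ satisfy this with $m=1$.

At the population level we prove the following.
\begin{itemize}
\item At every $y$ with $d(y,M)\le\tau-\varepsilon$, the derivatives of $\log P_\sigma$ up to order $k4^m$ give the dimension, and give the tangent spaces and second fundamental forms of all nearest sheets with errors $O(\sigma^{k-1})$ and $O(\sigma^{k-2})$ (Theorem~\ref{th:tube}). In the setting of \citet{ChenLiYao2026}, these errors are $O(\sigma^5)$ and $O(\sigma^4)$ on the whole tube, with no term $d(y,M)$.
\item When all the projections of $y$ lie within $O(\sigma)$ of $y$, the same errors are attained with derivatives up to order
\begin{equation}\label{eq:nstar}
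n_*=(k-1)\min\{2^m,\;3\cdot2^{m-2}+2\}.
\end{equation}
Thus $n_*/(k-1)=2,4,8,14,26,50,\dots$ for $m=1,2,3,\dots$. No fixed higher order improves the exponents. If $d\ge2$, stopping at order $n_*-1$ loses a power of $\sigma$ in both errors (Theorem~\ref{th:exact}).
\end{itemize}

At the sample level, the minimax rate for positions ($j=0$), tangent spaces ($j=1$) and second fundamental forms ($j=2$) is $h_*^{k-j}$, where
\begin{equation}\label{eq:hstar}
h_*=\max\Big\{\Big(\frac{\log N}N\Big)^{1/d},\ \Big(\frac{\sigma^{4m-2}\log N}N\Big)^{1/((4m-2)k+d)}\Big\},
\end{equation}
provided that $(m-2)d\le2k$ and that $\sigma$ is below an explicit threshold (Theorems~\ref{th:upper} and~\ref{th:lower}). Outside this range we give an upper bound but do not determine the minimax rate.

These gains have a price. Our procedures use $\sigma$ and the constants of the model, they need more than three derivatives, and we do not claim that they are computationally efficient. The lower bounds use nonuniform densities, so fewer derivatives may suffice under uniform sampling.

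\section{Notation and Preliminaries}\label{sec:prelim}
Fix integers $1\le d<D$, $k\ge3$ and $m\ge1$, and real numbers $0<\varepsilon<\tau$ and $L,B\ge1$. Unless stated otherwise, the positive constants $c,C,t_0,\sigma_0,h_0$ depend only on $D,k,m,\varepsilon,\tau,L,B$. Norms of multilinear maps are operator norms. The lemmas of this section are proved in Appendix~\ref{app:prelim}.

\subsection{Geometric Setup and Feet}
A \emph{disc} with center $x$ is a map $\gamma(u)=x+u+f(u)$, defined for $\|u\|<1/L$ in a linear subspace $T\subset\R^D$. Here $f$ is $C^k$ with values in $T^\perp$, $f(0)=0$, $\nabla f(0)=0$, and $\|\nabla^if\|\le L$ for $2\le i\le k$. The disc \emph{faces} $y$ if $y-x\perp T$. Its \emph{jet} is $J_\gamma=(x,P,\Pi)$, where $P$ is the orthogonal projector onto $T$ and $\Pi=\nabla^2f(0)(P\,\cdot,P\,\cdot)$ is the second fundamental form.

\begin{definition}
A model in $\cM_m^d$ consists of a compact $d$-manifold $M$ without boundary, possibly disconnected, a $C^k$ immersion $\iota\colon M\to B(0,L)\subset\R^D$, and a probability density $\rho$ for the induced volume, such that:
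\begin{enumerate}
\item each $p\in M$ has a neighborhood that $\iota$ maps diffeomorphically onto the image of a disc $\gamma_p$ with center $\iota(p)$, whose jet $J_p=(\iota(p),P_p,\Pi_p)$ satisfies $\|\Pi_p\|\le1/\tau$;
\item each $y\in\R^D$ has at most $m$ feet, where a \emph{foot} of $y$ is a point $p\in M$ such that $\gamma_p$ faces $y$ and $\|y-\iota(p)\|<\tau$;
\item $1/L\le\rho\le L$.
\end{enumerate}
\end{definition}

We write $\mu$ for the image of $\rho\,d\mathrm{vol}$ under $\iota$, $P_\sigma$ for the density of $\mu*\mathcal N(0,\sigma^2I_D)$, and $d(y,M)$ for the distance from $y$ to $\iota(M)$. If $M$ is embedded with reach at least $\tau$, the only possible foot of $y$ is its nearest point $\pi(y)$ \citep[Theorem~4.8]{Federer1959}. Hence the model of \citet{ChenLiYao2026} belongs to $\cM_1^d$ for large $L$. A union of $m$ such manifolds, in any relative position, belongs to $\cM_m^d$.

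Jets are compared through
\[
\varrho_0=\|x-x'\|,\qquad \varrho_1=\varrho_0+\|P-P'\|,\qquad \varrho_2=\varrho_1+\|\Pi-\Pi'\|.
\]
In equal dimensions, $\|P-P'\|$ is the sine of the largest principal angle. We write $\Haus_j$ for the Hausdorff distance associated with $\varrho_j$, and put
\[
\cJ(M)=\{J_p:p\in M\},\qquad \cJ_y(M)=\{J_p:p\text{ is a foot of }y\}.
\]

\begin{lemma}\label{lem:feet}
Let $0<\lambda<1$ and $\|y-\iota(q)\|\le(1-\lambda)\tau$. Then $y$ has a foot $p$ with
\[
\|y-\iota(q)\|^2\ge\|y-\iota(p)\|^2+\lambda\, d_M(p,q)^2,\qquad \lambda\, d_M(p,q)\le\|P_q(y-\iota(q))\|,
\]
where $d_M$ is the intrinsic distance. Moreover $\mu(B(y,t))\le Ct^d$ for all $y$ and $t>0$.
\end{lemma}

\subsection{Polynomial Equations of Sheets}
Let $\Gamma$ be the Taylor polynomial of degree $k-1$ of a disc $\gamma$ at $0$. The \emph{equation} of $\gamma$ is the polynomial map
\[
F_\gamma(z)=z-\Gamma(P(z-x)),
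\]
and we write $F_p=F_{\gamma_p}$. If $\gamma$ faces $y$, then $P(z-x)=P(z-y)$ and
\begin{equation}\label{eq:F}
F_\gamma(y)=y-x,\quad \nabla F_\gamma(y)=I-P,\quad \nabla^2F_\gamma(y)=-\Pi,\quad \|F_\gamma(\gamma(u))\|\le C\|u\|^k.
\end{equation}
For $0<t\le1$ put $\|G\|_{y,t}=\sup_{B(y,t)}\|G\|$ and $w_{y,t}(z)=1+\|z-y\|/t$. By equivalence of norms, polynomial maps of degree at most $k-1$ satisfy
\begin{equation}\label{eq:growth}
\|G(z)\|\le C\|G\|_{y,t}\,w_{y,t}(z)^{k-1}\quad(z\in\mathbb C^D),\qquad t^j\|\nabla^jG(y)\|\le C\|G\|_{y,t}.
\end{equation}
For two discs facing $y$, this gives
\begin{equation}\label{eq:jets}
\varrho_j(J_\gamma,J_{\gamma'})\le Ct^{-j}\|F_\gamma-F_{\gamma'}\|_{y,t},\qquad j=0,1,2.
\end{equation}

\begin{lemma}\label{lem:sheets}
Let $M\in\cM_m^d$ and $t\le t_0$. In (b) and (c), let $\gamma$ be a disc facing $y$ whose center is within $t$ of $y$.
\begin{enumerate}
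\item[(a)] If $z\in\iota(M)$ and $\|z-y\|\le4t_0$, then $y$ has a foot $p$ with $\|\iota(p)-y\|\le\|z-y\|$ and $\|F_p(z)\|\le C\|z-y\|^k$.
\item[(b)] Let $F_1,\dots,F_\ell$, $\ell\le2m$, be equations of discs that face $y$, have centers within $\tau$ of $y$, and have dimension at most that of $\gamma$. There is a ball of radius $ct$ in $\{\|u\|\le t\}$ on which
\[
\|F_i(\gamma(u))\|\ge c\|F_i-F_\gamma\|_{y,t}-Ct^k\qquad\text{for all }i.
\]
\item[(c)] If $\gamma$ has dimension $d$ and its image lies within $H\le t$ of $\iota(M)$, then $y$ has a foot $p$ with $\|F_p-F_\gamma\|_{y,t}\le C_1(H+t^k)$. One may assume that $C_1t_0^{k-1}\le1/2$.
\end{enumerate}
\end{lemma}

Since $\iota(M)$ is bounded, the inequality $\|F_p(z)\|\le C\|z-y\|^k$ in (a) holds trivially, for any foot $p$, when $z\in\iota(M)$ and $\|z-y\|\ge t_0$. We use (a) with this extension.

\begin{lemma}\label{lem:transfer}
Let $\gamma$ be a disc with center $x$ that faces $y$, where $\|x-y\|\le\tau-\varepsilon/2$. Suppose that $x$ has a foot $q$ with $\|F_q-F_\gamma\|_{x,t}\le C_0t^k$. If $t$ is small enough, then $\gamma$ has dimension $d$, and $y$ has a foot $p$ with $\varrho_j(J_\gamma,J_p)\le Ct^{k-j}$ for $j=1,2$. Here the constants also depend on $C_0$.
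\end{lemma}

\section{Density Derivatives and Separating Polynomials}\label{sec:poly}
This section turns the recovery problem into a problem about polynomials. The theorem is proved in Section~\ref{sec:pf-poly} and the lemmas in Appendix~\ref{app:poly}.

\subsection{Derivatives as Posterior Moments}
Let $\nu_y(dz)\propto\exp(-\|z-y\|^2/2\sigma^2)\,\mu(dz)$ be the law of the clean point given the observation $y$. Expanding the square gives the classical identity
\[
\log P_\sigma(y+a)-\log P_\sigma(y)+\frac{\|a\|^2}{2\sigma^2}=\log\int e^{\langle a,z-y\rangle/\sigma^2}\,\nu_y(dz).
\]
So, given $y$ and $\sigma$, the derivatives $\nabla\log P_\sigma(y),\dots,\nabla^n\log P_\sigma(y)$ and the moments of $\nu_y$ of degree at most $n$ determine each other.

Call a foot $p$ of $y$ \emph{visible} if $\|y-\iota(p)\|^2\le d(y,M)^2+B^2\sigma^2$. All nearest points are visible.

\begin{lemma}\label{lem:post}
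Let $d(y,M)\le\tau-\varepsilon$ and $\sigma\le\sigma_0$. For each visible foot $p$, the measure $\nu_y$ dominates the image under $\gamma_p$ of $c\sigma^{-d}du$ on $\{\|u\|\le B\sigma\}$. If $z_1,\dots,z_\ell$ are the images of all feet of $y$, then $\int\min_iw_{z_i,\sigma}^a\,d\nu_y\le C_a$ for every $a>0$.
\end{lemma}

\subsection{Separation of a False Sheet}
\begin{lemma}\label{lem:product}
Let $G,F_1,\dots,F_\ell$ be polynomial maps of degree at most $k-1$, and suppose that the numbers $r_i=\|F_i-G\|_{y,t}$ satisfy $t^k\le r_1\le\dots\le r_\ell$. For positive even integers $q_i$, put $\phi=\prod_i(\|F_i\|/r_i)^{q_i}$. If $\|F_l(z)\|\le C_0t^kw_{y,t}(z)^k$, then
\[
\phi(z)\le C\,w_{y,t}(z)^{k\sum_iq_i}\Big(\frac{t^k}{r_l}\Big)^{q_l}\prod_{i<l}\Big(\frac{r_l}{r_i}\Big)^{q_i},
\]
where $C$ also depends on $C_0$ and the exponents.
\end{lemma}

The powers of $r_l$ cancel if $q_l=\sum_{i<l}q_i$. This leads to the \emph{doubling exponents} $2,2,4,\dots,2^{\ell-1}$, whose sum is $2^\ell$.

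\begin{theorem}\label{th:sep}
Let $\gamma$ be a disc with center $x$ and dimension at least $d$, and let $t\le t_0$. Let $r$ be the minimum of $1$ and the numbers $\|F_q-F_\gamma\|_{x,t}$, where $q$ ranges over the feet of $x$. If $r\ge Ct^k$, there is a sum of squares $\phi$ of degree at most $(k-1)2^m$ such that $\phi\circ\gamma\ge c$ on a ball of radius $ct$ in $\{\|u\|\le t\}$, and
\[
\phi\le C(t^k/r)^2\,w_{x,t}^{k2^m}\qquad\text{on }\iota(M).
\]
\end{theorem}

\section{Population Geometric Estimators}\label{sec:pop}
We first treat the whole neighborhood of $M$, and then count the derivatives needed where sheets meet. Proofs are in Section~\ref{sec:pf-pop}.

\subsection{Dimension, Tangent Spaces and Second Fundamental Forms}
Let $n=k4^m$ and define
\[
K_y(z)=\sup\Big\{g(z)^2:\ g\text{ a polynomial},\ \deg g\le n/2,\ \int g^2\,d\nu_y\le1\Big\}\in[0,\infty].
\]
This function is determined by the first $n$ derivatives of $\log P_\sigma$ at $y$. It is the reciprocal of the Christoffel function of $\nu_y$; see \citet{Pauwels2021} for the use of Christoffel functions in support inference.

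A disc is \emph{accepted} if it faces $y$, its center is within $\tau-\varepsilon/2$ of $y$, and the average of $K_y\circ\gamma$ over $\{\|u\|\le\sigma\}$ is at most a threshold $\Lambda$. Let $\widehat d$ be the largest dimension of an accepted disc. Let $\widehat\cJ_y$ be the set of jets of accepted discs of that dimension.

\begin{theorem}\label{th:tube}
There are constants $\Lambda,C,\sigma_0$ such that the following holds for all $d<D$, $M\in\cM_m^d$, $\sigma\le\sigma_0$ and $y$ with $d(y,M)\le\tau-\varepsilon$. We have $\widehat d=d$, and $\widehat\cJ_y$ contains the jet of every visible foot. For every $J\in\widehat\cJ_y$ there is a foot $p$ of $y$ with
\[
\varrho_1(J,J_p)\le C\sigma^{k-1},\qquad \varrho_2(J,J_p)\le C\sigma^{k-2}.
\]
\end{theorem}

When $M$ has reach $\tau$, the foot is $\pi(y)$, and any element of $\widehat\cJ_y$ estimates $T_{\pi(y)}M$ and $\Pi_{\pi(y)}$. In general $y$ may lie on the medial axis or on a self-intersection.

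\subsection{The Exact Number of Derivatives}
Let $\cM_m^d(y,\sigma)$ consist of the models in which $y$ has at least one foot and all its feet lie within $B\sigma$ of $y$. No condition is placed on the relative position of these sheets. The best error attainable from $n$ derivatives is
\[
E_j(n,\sigma)=\inf_{\widehat\cJ}\ \sup_{y}\ \sup_{M\in\cM_m^d(y,\sigma)}\Haus_j\big(\widehat\cJ,\cJ_y(M)\big),
\]
where $\widehat\cJ$ ranges over all functions of $y$, $\sigma$ and $\nabla\log P_\sigma(y),\dots,\nabla^n\log P_\sigma(y)$.

Lower bounds require the class to contain enough models. We call it \emph{rich} if $1/\tau$ and $L$ exceed a constant, depending only on $D,k,m$, that is fixed by the constructions in Section~\ref{sec:proofs}.

\begin{theorem}\label{th:exact}
Let $n_*$ be given by \eqref{eq:nstar}, and fix $n$. The following hold for $j=0,1,2$ and all sufficiently small $\sigma$.
\begin{enumerate}
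\item[(a)] If $n\ge n_*$, then $E_j(n,\sigma)\le C\sigma^{k-j}$. One estimator attains all three bounds.
\item[(b)] If the class is rich, then $E_j(n,\sigma)\ge c_n\sigma^{k-j}$ with $c_n>0$.
\item[(c)] If the class is rich, $d\ge2$ and $n<n_*$, then $E_j(n,\sigma)\ge c\,\sigma^{k-j-\theta}$, where $\theta>0$ depends only on $m$.
\end{enumerate}
\end{theorem}

For $m\le3$, the doubling exponents already give the optimal order. For $m\ge4$, we show that sums of squares of degree at most $n_*$ handle every arrangement of sheets except one. That arrangement is handled by a polynomial that changes sign, and it also supplies the example for (c). We do not determine the exact order for curves.

\section{Sample-Level Estimators}\label{sec:sample}
Let $Y_1,\dots,Y_N$, $N\ge3$, be independent with density $P_\sigma$, where $d$ and $\sigma$ are known. The noise level may depend on $N$, and no constant depends on it. Instead of estimating derivatives at one point, we average truncated separating polynomials over windows wider than $\sigma$. The noise is removed by adding an independent imaginary copy of it, a device of \citet{Stefanski1989}. The estimator is constructed in Section~\ref{sec:pf-sample}.

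Put $\bar m=\max\{m-2,0\}$, $\kappa=4m-4+\max\{2,\bar md/k\}$ and
\[
h=\max\Big\{\Big(\frac{\log N}N\Big)^{1/d},\ \Big(\frac{\sigma^\kappa\log N}N\Big)^{1/(\kappa k+d)},\ \sigma^{(k+\bar m)/(k+k\bar m)}\Big\}.
\]

\begin{theorem}\label{th:upper}
If $h\le h_0$, there is a randomized estimator $\widetilde M\in\cM_m^d$ such that, for every $M\in\cM_m^d$, with probability at least $1-1/N$,
\[
\Haus_j\big(\cJ(\widetilde M),\cJ(M)\big)\le Ch^{k-j},\qquad j=0,1,2.
\]
On the same event, for every $y$, each foot of $y$ at distance at most $\tau-\varepsilon$ on either manifold is matched by a foot of $y$ on the other, with $\varrho_j\le Ch^{k-j}$ for $j=1,2$.
\end{theorem}

For $m=1$, the errors at $\pi(y)$ are therefore $O(\sigma^{k-j}+(\log N/N)^{(k-j)/(2k+d)})$ for $j=1,2$. When $k\ge6$, both terms improve on those of \citet{ChenLiYao2026}.

\begin{theorem}\label{th:lower}
Suppose that the class is rich, $\sigma\le1$ and $N$ exceeds a constant. For $j=0,1,2$ and every estimator $\widetilde\cJ$, there is a model $M\in\cM_m^d$ under which $\Haus_j(\widetilde\cJ,\cJ(M))\ge ch_*^{k-j}$ with probability at least $1/3$.
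\end{theorem}

The two theorems match when $\bar md\le2k$ and $\sigma^{(k+\bar m)/(k+k\bar m)}\le h_*$. For $m\le2$, the only condition is $\sigma\le h_*$. The exponent $4m-2$ is the one known for mixtures of $m$ point masses \citep{HeinrichKahn2018,WuYang2020}.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:poly}}\label{sec:pf-poly}
\subsubsection{Proof of Theorem~\ref{th:sep}}
\begin{proof}
If $x$ has no foot, then $t\,w_{x,t}\ge\tau$ on $\iota(M)$, and $\phi=1$ works. Otherwise, order the equations of the feet by their distances $r_1\le\dots\le r_\ell$ to $F_\gamma$, and take $\phi$ from Lemma~\ref{lem:product} with the doubling exponents. The lower bound follows from Lemma~\ref{lem:sheets}(b), because $r_1\ge Ct^k$. By Lemma~\ref{lem:sheets}(a), each $z\in\iota(M)$ satisfies the hypothesis of Lemma~\ref{lem:product} for some $l$. Since $q_l\ge\sum_{i<l}q_i$,
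\[
(t^k/r_l)^{q_l}\prod_{i<l}(r_l/r_i)^{q_i}\le(t^k/r_1)^{q_l}\le(t^k/r)^2.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:pop}}\label{sec:pf-pop}
\subsubsection{Proof of Theorem~\ref{th:tube}}
\begin{proof}
On the support of $\nu_y$, the function $K_y$ is the sum of the squares of an $L^2(\nu_y)$-orthonormal basis of the polynomials of degree at most $n/2$. Hence $\int K_y\,d\nu_y\le\binom{n/2+D}{D}$. By Lemma~\ref{lem:post}, the disc of every visible foot is accepted once $\Lambda$ is a large constant.

Now let $\gamma$ be an accepted disc with center $x$ and dimension at least $d$. Take $r$ as in Theorem~\ref{th:sep} with $t=\sigma$. By Lemma~\ref{lem:transfer}, it suffices to show that $r\le C\sigma^k$. We may therefore assume that Theorem~\ref{th:sep} provides a polynomial $\phi$.

The posterior may have modes far from $x$, where $\phi$ is large. We suppress them by a second factor. Order the images $z_1,\dots,z_\ell$ of the feet of $y$ so that $t_i=\sigma+\|z_i-x\|$ is nondecreasing. With $n_0=k2^m$, put
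\[
\phi_1(z)=\prod_{i=1}^\ell\Big(\frac{\sigma^2+\|z-z_i\|^2}{t_i^2}\Big)^{2^{i-2}n_0}.
\]
Then $\phi_1\ge c$ on $B(x,2\sigma)$, and $\phi\phi_1$ is a sum of squares of degree at most $2^mn_0=n$.

Fix $l$ and write $w_l=w_{z_l,\sigma}(z)$. We have $w_{x,\sigma}(z)\le w_lt_l/\sigma$. The ratio $(\sigma+\|z-z_i\|)/t_i$ is at most $3w_lt_l/\sigma$ for $i<l$, equals $w_l\sigma/t_l$ for $i=l$, and is at most $3w_l$ for $i>l$. Since $1+\sum_{i<l}2^{i-1}=2^{l-1}$, the powers of $t_l/\sigma$ cancel, and $w_{x,\sigma}^{n_0}\phi_1\le Cw_l^n$. This holds for every $l$, so Lemma~\ref{lem:post} gives
\[
\int\phi\phi_1\,d\nu_y\le C(\sigma^k/r)^2.
\]
By the definition of $K_y$, we have $\phi\phi_1\le K_y\int\phi\phi_1\,d\nu_y$ wherever $K_y$ is finite. Averaging over $\gamma(u)$, $\|u\|\le\sigma$, yields $c\le C\Lambda(\sigma^k/r)^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:exact}(a)}
\begin{proof}
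The estimator chooses any model in $\cM_m^d(y,\sigma)$ with the given first $n_*$ derivatives and returns its set $\cJ_y$. Put $t=B\sigma$, $\eta=t^k$ and $w=w_{y,t}$, and write $|F|=\|F\|_{y,t}$. Consider two models whose posteriors $\nu,\nu'$ have the same moments up to degree $n_*$. Let $\cA,\cA'$ be the sets of equations of the feet of $y$. By \eqref{eq:jets}, it suffices to show that their Hausdorff distance for $|\cdot|$ is at most $C\eta$.

If this fails, there is a sequence of such pairs with $\sigma\to0$ along which this distance divided by $\eta$ tends to infinity. Pass to a subsequence along which the numbers of feet and the order of the mutual distances are constant, and all ratios of the numbers $\eta+|F-G|$, for $F,G\in\cA\cup\cA'$, converge in $[0,\infty]$. Write $a\ll b$ for $a/b\to0$. Constants may now depend on the sequence.

Identify equations at distance $O(\eta)$ and keep one representative of each class. Then $\cA$ and $\cA'$ are different sets of at most $m$ elements, and distinct representatives are at distance $\gg\eta$. Say that $z$ \emph{lies on} $F$ if $\|F(z)\|\le C\eta\,w(z)^k$. All feet are visible, so Lemmas~\ref{lem:sheets} and~\ref{lem:post} give the following facts, and the same with the two models exchanged.
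\begin{enumerate}
\item[(i)] Each point of the support of $\nu'$ lies on an element of $\cA'$, and each power of $w$ has bounded $\nu'$-integral.
\item[(ii)] For $G\in\cA'$ there is a set of $\nu'$-measure at least $c$ whose points lie on $G$ and satisfy $w\le C$ and $\|F(z)\|\ge c|F-G|$ for all $F\in\cA\cup\cA'$.
\end{enumerate}

\emph{Step 1: sums of squares.}
Let $G\in\cA'\setminus\cA$, and order $\cA=\{F_1,\dots,F_\ell\}$ by $r_i=|F_i-G|$. Suppose that positive even exponents satisfy
\[
q_l\ge\sum_{i:\,r_i\ll r_l}q_i\qquad\text{for all }l.
\]
The polynomial $\phi$ of Lemma~\ref{lem:product} has $\int\phi\,d\nu'\ge c$ by (ii), and $\int\phi\,d\nu\le C(\eta/r_1)^2\to0$ by (i). Hence $(k-1)\sum_iq_i>n_*$.

The doubling exponents are admissible and have sum $2^\ell$. This forces $m\ge4$ and $\ell=m$. Suppose next that $r_l\asymp r_{l+1}$ for some $l\ge2$. Use the doubling exponents up to $l$, put $q_{l+1}=q_l$, and let each later exponent be the sum of the earlier ones. These exponents are admissible and have sum $3\cdot2^{m-2}$, a contradiction. Thus for every $G\in\cA'\setminus\cA$,
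\begin{equation}\label{eq:chain}
\#\cA=m\ge4,\qquad r_1\le r_2\ll r_3\ll\dots\ll r_m.
\end{equation}
The same holds with $\cA$ and $\cA'$ exchanged.

\emph{Step 2: only one arrangement remains.}
By symmetry, we may fix some $G\in\cA'\setminus\cA$. As $\#\cA=m$, the set $\cA\setminus\cA'$ is also nonempty, and so $\#\cA'=m$. By \eqref{eq:chain}, $|F_1-F_2|\ll r_3$, and $|F_i-F_l|\asymp r_l$ whenever $i<l$ and $l\ge3$. So $\{F_1,F_2\}$ is the closest pair in $\cA$, and $r_3$ is comparable to the next smallest distance in $\cA$. This description does not involve $G$. Therefore every element of $\cA'\setminus\cA$ is within $o(r_3)$ of $F_1$.

Suppose that $F_l\notin\cA'$ for some $l\ge3$. Then at least three elements of $\cA'$ are within $o(r_3)$ of $F_1$. Their distances to $F_l$ are comparable, which contradicts \eqref{eq:chain} for $F_l\in\cA\setminus\cA'$. We conclude that
\[
\cA'=\{G_1,G_2,F_3,\dots,F_m\},\qquad \Delta:=\operatorname{diam}\{F_1,F_2,G_1,G_2\}\ll r_3.
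\]

\emph{Step 3: a polynomial that changes sign.}
Put $q_l=3\cdot2^{l-3}$ for $l\ge4$, and define
\[
U=\|F_1\|^2\|F_2\|^2,\qquad U'=\|G_1\|^2\|G_2\|^2,\qquad
\Xi=\frac{\|F_3\|^2\langle F_3,F_3-F_1\rangle}{r_3^4}\prod_{l=4}^m\Big(\frac{\|F_l\|}{r_l}\Big)^{q_l}.
\]
The polynomial $\phi=(U-U')\Xi$ has degree at most $(k-1)(8+\sum_{l\ge4}q_l)=n_*$.

Let $\delta\gg\eta$ be the Hausdorff distance between $\{F_1,F_2\}$ and $\{G_1,G_2\}$. For each of these four equations, form the product of its squared distances to the two members of the other pair. Let $S$ be the largest of the four products. An equation attaining $\delta$ is at distances $\delta$ and $R\ge\delta$ from the other pair, and all four equations are within $2R$ of it. Hence $S\ge\delta^2\Delta^2/16$. In particular $\eta^2\Delta^2\ll S$ and $\eta^3\Delta\ll S$.

We now bound $\phi$ on each sheet, using \eqref{eq:growth}. Let $z$ lie on $F_l$ with $l\ge3$. The four vectors $F_1(z),F_2(z),G_1(z),G_2(z)$ have norms at most $Cr_lw^k$ and differ by at most $C\Delta w^k$. So $|U(z)-U'(z)|\le C\Delta r_l^3w^C$. If $l=3$, then $|\Xi(z)|\le C(\eta/r_3)^3w^C$. If $l\ge4$, then $q_l=6+\sum_{4\le i<l}q_i$, and
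\[
|\Xi(z)|\le Cw^C\Big(\frac{r_l}{r_3}\Big)^3\Big(\frac\eta{r_l}\Big)^{q_l}\prod_{4\le i<l}\Big(\frac{r_l}{r_i}\Big)^{q_i}\le C\Big(\frac\eta{r_l}\Big)^3w^C.
\]
In both cases $|\phi(z)|\le C\eta^3\Delta w^C=o(S)w^C$.

On the four remaining sheets, $\|F_1(z)\|\le C\Delta w^k$. So $\Xi=\Xi_0+o(1)w^C$ there, where
\[
0\le\Xi_0:=(\|F_3\|/r_3)^4\prod_{l\ge4}(\|F_l\|/r_l)^{q_l}\le Cw^C.
\]
On $G_1$ and $G_2$ we have $U'\le C\eta^2\Delta^2w^C$ and $U\le CSw^C$, and hence $\phi=U\Xi_0+o(S)w^C$. In the same way, $\phi=-U'\Xi_0+o(S)w^C$ on $F_1$ and $F_2$.

Thus $\phi\ge-o(S)w^C$ on the support of $\nu'$, and $\phi\le o(S)w^C$ on the support of $\nu$. On the set that (ii) provides for an equation attaining $S$, the main term $U\Xi_0$ or $U'\Xi_0$ is at least $cS$. Therefore $\int\phi\,d(\nu'-\nu)\ge cS-o(S)>0$. This contradicts the equality of the moments.
\end{proof}

\subsubsection{Models for the Lower Bounds}
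Fix a smooth closed convex hypersurface $M_0\subset\R^d\times\R\subset\R^D$, of volume $V_0$, whose intersection with $B(0,3)$ is the flat disc $\{(x,0):\|x\|<3\}$. Let $M_f$ be its image under the shear $(x,x_{d+1})\mapsto(x,x_{d+1}+f(x))$, and let $\mu_f$ be the image of its uniform probability measure.

All functions $f$ below have $C^k$ norm bounded in terms of $D,k,m$ on a fixed large ball. The image of a set of positive reach under a bi-Lipschitz diffeomorphism with Lipschitz derivative has reach bounded below in terms of these data \citep[Theorem~4.19]{Federer1959}. So the manifolds $M_f$ have reach bounded below and uniformly bounded $C^k$ graph charts. A disjoint union of at most $m$ of them, with weights bounded above and below and then normalized, belongs to every rich class.

Let $p\in M_f$ be the point $(x,f(x))$ with $\|x\|\le1$, and suppose that $|f(x)-f'(x)|\le1$. Then
\begin{equation}\label{eq:shear}
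\varrho_j(J_p,J_{p'})\ge c\|\nabla^j(f-f')(x)\|\qquad\text{for all }p'\in M_{f'},\ j=0,1,2.
\end{equation}
Indeed, if $p'$ does not come from the flat disc, then $\|p-p'\|\ge c$. If $p'=(x',f'(x'))$, use that the $j$th derivative of a graph is a Lipschitz function of its jet for $\varrho_j$, and that $\nabla^jf'$ is Lipschitz.

For (b) and (c), we construct two models with the same posterior moments up to degree $n$ at $y=0$. Then $E_j(n,\sigma)$ is at least half the distance between their sets $\cJ_0$. For two finite measures $\mu,\mu'$, the posterior moments agree if
\[
\cL_\sigma(g)=V_0\,\sigma^{-d}\int g(z)\,e^{-\|z\|^2/2\sigma^2}\,(\mu-\mu')(dz)
\]
vanishes on the space $\cP_n$ of polynomials of degree at most $n$ on $\R^{d+1}$. Normalizing $\mu$ and $\mu'$ does not change the posteriors. In both constructions $f(0)=O(\sigma^{k-1})$. So the unique foot of $0$ on $M_f$ is at distance $o(\sigma)$, and the models belong to $\cM_m^d(0,\sigma)$.

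Write $x=\sigma u$. Let $|g|_\sigma^2$ be the sum, over the distinct functions $f$ used in $\mu$ and $\mu'$, of $\int_{[-1,1]^d}g(\sigma u,f(\sigma u))^2\,du$. We will use the following correction of the weights. Suppose that
\begin{equation}\label{eq:small}
|\cL_\sigma(g)|\le\epsilon\,|g|_\sigma\qquad\text{for all }g\in\cP_n.
\end{equation}
Then $\cL_\sigma$ is the inner product, for $|\cdot|_\sigma$, with some $g^\circ\in\cP_n$ such that $|g^\circ|_\sigma\le\epsilon$. In our examples, the restrictions of $\cP_n$ to the sheets lie in a finite-dimensional space of continuous functions of $u$ that does not depend on $\sigma$ or $\epsilon$. Hence $|g^\circ|\le C_n\epsilon$ on each sheet above the cube $[-1,1]^d$. On that part of each sheet, subtract $g^\circ e^{\|z\|^2/2\sigma^2}$ from the weight in $\mu$, or add it to the weight in $\mu'$ if the sheet does not occur in $\mu$. This makes $\cL_\sigma$ vanish on $\cP_n$ and changes the weights by at most $C_n\epsilon$. So it suffices to prove \eqref{eq:small} with $\epsilon$ small.

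Finally, fix a smooth function $\beta$ supported in the unit ball of $\R^d$, with $|\beta|\le1$, such that $\beta(0)$, $\nabla\beta(0)$ and $\nabla^2\beta(0)$ are nonzero.

\subsubsection{Proof of Theorem~\ref{th:exact}(b)}
\begin{proof}
Take $\mu=\mu_f$ and $\mu'=\mu_{f'}$ with $f=\sigma^k\sin u_1$ and $f'=f+a\sigma^k\beta(u)$, where $0<a\le1$. Let $\|g\|$ be the norm of the coefficients of $g$ in the variables $(u,x_{d+1}/\sigma^k)$. No nonzero polynomial vanishes on the graph of $\sin u_1$ over a cube, so $\|g\|\le C_n|g|_\sigma$. The flat parts contribute at most $C_na\|g\|$ to $\cL_\sigma(g)$. The remaining parts contribute at most $\sigma^{-C_n}e^{-c/\sigma^2}\|g\|$. Thus \eqref{eq:small} holds with small $\epsilon$ if $a$ is a small constant depending on $n$. By \eqref{eq:shear}, the two jets are at $\varrho_j$-distance at least $ca\sigma^{k-j}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:exact}(c)}
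\begin{proof}
We may take $n=n_*-1$.

\emph{Step 1: the sheets.}
Put $b=1$ if $m=1$, and $b=3$ otherwise. Put $q_l=3\cdot2^{l-3}$ for $3\le l\le m$, and $Q=b+\sum_lq_l$. Thus $Q=3\cdot2^{m-2}$ for $m\ge2$. Define polynomials of one variable by
\[
\psi(a)=\prod_{i=1}^{k-1}(a-i),\qquad \psi_3(a)=\prod_{i=k}^{2k-2}(a-i),\qquad \psi_l=1\ \ (l\ge4),\qquad \Upsilon=\psi^b\prod_{l=3}^m\psi_l^{q_l}.
\]
The number $Z$ of sign changes of $\Upsilon$ is $k-1$ for $m\le2$, and $2(k-1)$ for $m\ge3$. In all cases
\begin{equation}\label{eq:count}
n_*=(k-1)Q+Z.
\end{equation}

There is a function $\chi$, bounded above and below by positive constants, such that
\begin{equation}\label{eq:chi}
\int_\R g(a)\Upsilon(a)\chi(a)e^{-a^2/2}\,da=0\qquad\text{whenever }\deg g<Z.
\end{equation}
To see this, put $W=(1+a^2)^{4k}$ and minimize the convex function $g\mapsto\int We^{g\Upsilon/W}e^{-a^2/2}da$ over polynomials of degree less than $Z$. For $g\ne0$ the product $g\Upsilon$ takes both signs. So the function tends to infinity along every ray and has a minimizer $g^\star$. Take $\chi=e^{g^\star\Upsilon/W}$.

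Let $R_2=\sigma^{-\theta}$ and $R_l=R_2^4\prod_{3\le i<l}R_i^{q_i}$ for $3\le l\le m$. Choose $\theta=\theta(m)>0$ so small that $\sigma R_l\to0$ for all these indices. Use coordinates $x=\sigma u$ and $x_{d+1}=\sigma^{k-1}\zeta$, and put
\[
v=\zeta-u_1^{k-1}.
\]
Total degrees refer to $(u,\zeta)$, so $v$ has degree $k-1$, but we write polynomials as functions of $(u,v)$. The sheets are
\begin{align*}
\text{inner:}\quad& v=i\,\sigma R_2\,\psi(u_2), && 0\le i\le b,\\
\text{outer:}\quad& v=\sigma R_l\,\psi_l(u_2)+\sigma\sin u_1, && 3\le l\le m.
\end{align*}
In the original coordinates, each is the graph of a polynomial with bounded coefficients, plus possibly $\sigma^k\sin(x_1/\sigma)$. Their $C^k$ norms are therefore bounded.

The measure $\mu$ uses the even inner sheets and $\mu'$ uses the odd ones, with weights $\binom bi\chi(u_2)$ relative to $\mu_f$. Both use all outer sheets, with weight $1$. Each model has $m$ sheets.

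The polynomials $\psi,\psi_3$ and their first two derivatives do not vanish at $0$. Apply \eqref{eq:shear} at the foot on the inner sheet $i=1$, differentiating in $x_2$. It shows that this jet is at $\varrho_j$-distance at least $cR_2\sigma^{k-j}$ from every jet of the first model. It remains to show that $\cL_\sigma(g)\to0$ for every sequence $g=g_\sigma\in\cP_n$ with $|g|_\sigma\le1$ and $\sigma\to0$. In doing so we may pass to subsequences.

\emph{Step 2: each outer sheet supplies $q_l$ interpolation nodes.}
Consider the $Q+1$ nodes $a=a(u)$ given by
\[
i\,\sigma R_2\psi(u_2)\quad(0\le i\le b),\qquad \sigma R_l\psi_l(u_2)+\sigma i\quad(3\le l\le m,\ 1\le i\le q_l).
\]
For each node, the polynomial $u\mapsto g(u,a(u))$ has bounded coefficients. This is clear for inner nodes. For outer nodes, the polynomial
\begin{equation}\label{eq:thick}
(u,v')\mapsto g(u,\sigma R_l\psi_l(u_2)+\sigma v')
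\end{equation}
has bounded degree and bounded $L^2$ norm on the graph $v'=\sin u_1$ over the cube. No nonzero polynomial vanishes on this graph, so \eqref{eq:thick} has bounded coefficients. Along a subsequence,
\[
\sum_{i=0}^b(-1)^i\binom bi\,g(u,i\,\sigma R_2\psi(u_2))\longrightarrow g_*(u)
\]
coefficientwise, for some polynomial $g_*$.

Let $s=(\sigma R_2)^b\prod_{l\ge3}(\sigma R_l)^{q_l}$, and let $u\in I=[-\frac12,\frac12]^d$, where $\psi$ and $\psi_3$ have no zeros. Put $\omega_a=s/\prod_{a'\ne a}(a-a')$, with the product taken over the other nodes. For the $i$th inner node,
\[
\omega_a\longrightarrow\pm\frac{(-1)^i\binom bi}{b!\,\Upsilon(u_2)},
\]
where the sign does not depend on $i$. A node of the $l$th outer group is at distance $\asymp\sigma$ from $q_l-1$ nodes. It is at distance $\asymp\sigma R_l$ from the $4+\sum_{3\le i<l}q_i=q_l+1$ earlier nodes, and at distance $\asymp\sigma R_i$ from the nodes of each later group $i$. So for such a node
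\[
|\omega_a|\asymp R_l^{-1}R_2^3\prod_{3\le i<l}R_i^{q_i}=R_2^{-1}\longrightarrow0.
\]
Let $[g]_{\mathcal N}$ be the divided difference of $g(u,\cdot)$ over a nonempty set $\mathcal N$ of nodes. On $I$ we obtain
\begin{equation}\label{eq:dd}
s[g]_{\mathcal N}\to\pm\frac{g_*}{b!\,\Upsilon}\ \text{ if $\mathcal N$ contains all nodes},\qquad s[g]_{\mathcal N}\to0\ \text{ otherwise}.
\end{equation}
The second limit holds because omitting a node $a'$ multiplies each remaining weight $\omega_a$ by $a-a'=o(1)$.

\emph{Step 3: the form of the limit.}
The polynomial $\Omega=\prod_a(v-a(u))$ has degree at most $(k-1)(Q+1)$ and converges to $v^{Q+1}$. Put $n'=n-(k-1)(Q+1)$, with $\cP_{n'}=\{0\}$ if $n'<0$. Fix an inner product on the coefficients in $(u,\zeta)$, and let $\bar g$ be the component of $g$ orthogonal to $\Omega\cP_{n'}$. It agrees with $g$ at all nodes.

All nodes tend to $0$. So if polynomials of bounded degree converge to $g_0$, their divided differences over $i+1$ nodes converge to $\partial_v^ig_0(u,0)/i!$. Suppose that $\|s\bar g\|\to\infty$ along a subsequence. By \eqref{eq:dd}, a limit of $\bar g/\|\bar g\|$ is then divisible by $v^{Q+1}$, so it belongs to $v^{Q+1}\cP_{n'}$. It is also orthogonal to this space and has norm $1$, which is impossible.

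Hence $s\bar g$ is bounded, and we may assume that it converges. By \eqref{eq:dd}, the limit has the form $v^Qg_1$, and
\[
g_*=\pm b!\,\Upsilon(u_2)\,g_1|_{v=0}
\]
on $I$, and therefore everywhere. By \eqref{eq:count}, $g_1$ has total degree less than $Z$. Setting $v=0$ means substituting $\zeta=u_1^{k-1}$, which does not raise the degree in $u_2$. So \eqref{eq:chi} gives
\[
\int_{\R^d}g_*(u)\,\chi(u_2)\,e^{-\|u\|^2/2}\,du=0.
\]

\emph{Step 4: conclusion.}
The outer sheets cancel in $\mu-\mu'$. On the inner sheets, the Gaussian factor in $\cL_\sigma$ is $\exp(-\|u\|^2/2-\sigma^{2k-4}\zeta^2/2)$. By dominated convergence, the contribution of their flat parts tends to the last integral, which is zero.

Moreover $\|g\|\le\sigma^{-C}$. For $m\le2$ this holds because $n'<0$ and so $g=\bar g$. For $m\ge3$ it follows from the bound on \eqref{eq:thick}. The remaining parts of the inner sheets are at distance at least $c$ from the origin, so they contribute $O(\sigma^{-C}e^{-c/\sigma^2})$. Thus $\cL_\sigma(g)\to0$, and \eqref{eq:small} holds with $\epsilon\to0$.
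\end{proof}

\subsection{Proofs for Section~\ref{sec:sample}}\label{sec:pf-sample}
\subsubsection{Proof of Theorem~\ref{th:upper}}
\begin{proof}
We choose constants in this order: $A_0$ large, $c_0\le1$ small, $A\ge A_0$ large, and $h_0$ small. Until the last paragraph, $c$ and $C$ do not depend on $A$. Put $\delta=Ah^k$ and $s=\max\{\delta,A_0\sigma\}$. Since $\sigma\le h$, we may assume that $s\le\min\{1,\tau\}$.

\emph{Step 1: the estimator.}
For $a\in\mathbb C^D$ put $a^2=\sum_ia_i^2$ and $\vartheta(a)=1-e^{-a^2/s^2}$. Consider the entire functions
\[
\phi(z)=e^{-(z-x)^2/t^2}\big(U(z)-U'(z)\big),\qquad U=\prod_{i=1}^m\vartheta(F_i),\quad U'=\prod_{i=1}^m\vartheta(F_i').
\]
Here $\|x\|\le L$ and $s\le t\le1$. The $F_i,F_i'$ are real polynomial maps of degree at most $k-1$, with coefficients bounded by a constant large enough to include the equations of all discs with centers of norm at most $L+\tau$. Let $\Delta$ be the minimum of $s$ and the diameter of these $2m$ maps for $\|\cdot\|_{x,t}$.

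We have $|\vartheta(a)|+s\|\nabla\vartheta(a)\|\le Ce^{2\|\operatorname{Im}a\|^2/s^2}$. For $\|z-x\|\le2$, each of the $2m$ maps has imaginary part at most $C\|\operatorname{Im}z\|$. Together with \eqref{eq:growth}, this gives
\begin{equation}\label{eq:complex}
|\phi(z)|\le C\frac\Delta s\exp\Big(\frac{C\|\operatorname{Im}z\|^2}{s^2}-\frac{\|\operatorname{Re}z-x\|^2}{2t^2}\Big)
\end{equation}
for these $z$ and for all real $z$.

Given an observation $Y=X+\xi$, let $W=Y+\mathrm i\xi'$, where $\xi'$ is an independent copy of $\xi$. Let $Z_\phi$ be $\operatorname{Re}\phi(W)$ times a Lipschitz cutoff that equals $1$ for $\|W-x\|\le1$ and $0$ for $\|W-x\|\ge2$. For large $A_0$, under every model,
\begin{equation}\label{eq:moments}
\mathbb EZ_\phi^2\le C(\Delta/s)^2t^d,\qquad \Big|\mathbb EZ_\phi-\int\phi\,d\mu\Big|\le C(\Delta/s)e^{-c/t^2}.
\end{equation}
The first bound follows from \eqref{eq:complex} and the volume bound in Lemma~\ref{lem:feet}. For the second, we distinguish three events. The event $\|W-X\|>1/4$ has probability at most $Ce^{-c/\sigma^2}$ and is handled by Cauchy--Schwarz. If $\|W-X\|\le1/4$ and $\|X-x\|>1/2$, we use \eqref{eq:complex} at $W$ and at $X$. On the remaining event the cutoff equals $1$. The law of $W-X$ is invariant under multiplication by complex numbers of modulus one, so the mean value property shows that $\phi(W)$ and $\phi(X)$ have the same expectation on this event.

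Differentiating in the parameters shows that $Z_\phi$ is $Cs^{-C}$-Lipschitz in them for the $L^2$ norm, uniformly over models. Since $s\ge N^{-k/d}$, the family has a net of mesh $N^{-3k}$ and size $N^C$ that is valid for all models. For $\phi$ in the net, let $V_\phi^2$ be the supremum of $\mathbb EZ_\phi^2$ over the class.

For i.i.d.\ variables of variance at most $V^2$, the median of $n_0\le N/2$ block means is within $CV\sqrt{n_0/N}$ of the mean with probability at least $1-e^{-n_0/8}$ \citep{LugosiMendelson2019}. Take $n_0=\lceil C\log N\rceil$. With probability at least $1-1/N$, all expectations $\mathbb EZ_\phi$ in the net are then estimated within $CV_\phi\sqrt{\log N/N}$. Let $\widetilde M$ be a model that fits all these estimates within twice this tolerance, and a fixed model if there is none. The choice can be made measurably from a countable set of models whose vectors of expectations are dense.

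On this event, every member of the family with $\Delta\ge\delta$ satisfies
\begin{equation}\label{eq:fit}
\Big|\int\phi\,d(\widetilde\mu-\mu)\Big|\le C\frac\Delta s\Big(t^{d/2}\sqrt{\frac{\log N}N}+e^{-c/t^2}\Big).
\end{equation}
Here we used \eqref{eq:moments}, and the fact that $(\Delta/s)t^{d/2}N^{-1/2}\ge N^{-2k}$ exceeds the mesh.

\emph{Step 2: choice of a test function.}
Let $H$ be the Hausdorff distance between the two images, and suppose that $H\ge\delta$. Name the two models $M,M'$ so that some $x\in\iota'(M')$ has $d(x,M)=H$.

Let $F_1',\dots,F_m'$ list, with repetitions, the equations of the feet of $x$ on $M'$ within distance $t_0$, where $F_1'(x)=0$. Let $F_1,\dots,F_m$ list the equations of all feet of $x$ on $M$. If there are none, use the disc of $F_1'$ translated by a normal vector of length $\tau$. Then $\|F_i(x)\|\ge\min\{H,\tau\}\ge\delta$. So $\Delta=\Delta(t)$ is continuous in $t>0$ with values in $[\delta,s]$, and we can choose $t$ with
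\begin{equation}\label{eq:t}
t^k=c_0\,\delta\,(\delta/\Delta)^{\bar m}.
\end{equation}
We have $t\le t_0$ for small $h_0$. We also have $t\ge s$, because $c_0\delta^{1+\bar m}\ge s^{k+\bar m}$. When $s=A_0\sigma$, this follows for large $A$ from the third term in $h$. When $s=\delta$, it holds for small $h_0$.

We claim that $R=\max_i\|F_i-F_1'\|_{x,t}\ge c\Delta$. This is clear if $H\ge s$. Otherwise $t^k\le H\le\min\{R,t\}$. For each $l$, apply Lemma~\ref{lem:sheets}(c) at the scale $t'=\max\{t,\|F_l'(x)\|\}$. It gives an index $i$ with $\|F_i-F_l'\|_{x,t'}\le C_1(H+t'^k)$. If $t'=t$ for all $l$, the diameter of the $2m$ maps is at most $CR$. If $t'>t$ for some $l$, evaluation at $x$ gives $t'\le R+C_1H+t'/2$, so $\Delta\le s\le t'\le CR$. This proves the claim.

\emph{Step 3: contradiction.}
For real $a$, we have $\vartheta(a)\asymp\min\{1,\|a\|^2/s^2\}$. Apply Lemma~\ref{lem:sheets}(b) on the disc of $F_1'$. For small $c_0$, the claim gives
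\[
\int e^{-\|z-x\|^2/t^2}U\,d\mu'\ge cS,\qquad S:=t^d(\delta/s)^{2m-2}(\Delta/s)^2.
\]
By Lemma~\ref{lem:sheets}(a) and \eqref{eq:growth}, at each point of $\iota(M)$ one factor of $U$ is at most $C(t^k/s)^2w_{x,t}^{2k}$, and the others are at most $C(\Delta/s)^2w_{x,t}^{2k}$. With \eqref{eq:t}, this yields
\[
\int e^{-\|z-x\|^2/t^2}U\,d\mu\le Ct^d(t^k/s)^2(\Delta/s)^{2m-2}\le Cc_0^2S.
\]
The same upper bound holds for $U'$ and $\mu'$. Since $U'\ge0$, we get $\int\phi\,d(\mu'-\mu)\ge cS$ for small $c_0$.

Compare this with \eqref{eq:fit}. As $Ss/\Delta\ge t^{d+(2m-1)k}$, the exponential term can be absorbed for small $h_0$. Squaring and using \eqref{eq:t}, we obtain
\[
C\frac{\log N}N\ge t^d\Big(\frac\delta s\Big)^{4m-4}\Big(\frac\Delta s\Big)^2\ge(c_0A)^{d/k}h^d\Big(\frac\delta s\Big)^\kappa\ge(c_0A)^{d/k}\frac{\log N}N.
\]
The last inequality uses $\delta/s\ge\min\{1,h^k/\sigma\}$ and the first two terms in $h$. This is impossible for large $A$.

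Hence $H<Ah^k\le h$. Apply Lemma~\ref{lem:sheets}(c) with $t=h$ at each point of either manifold. The two assertions now follow from \eqref{eq:jets} and Lemma~\ref{lem:transfer}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
For $0\le i<m$, put $a_i=2i-(2m-1)/2$ and $\pi_i=2^{2-2m}\binom{2m-1}{2i}$. The functional $g\mapsto\sum_i\pi_i(g(a_i)-g(-a_i))$ is a multiple of a finite difference of order $2m-1$. So, for $|\lambda|\le1$, the densities of the two mixtures $\sum_i\pi_i\mathcal N(\pm a_i\lambda,1)$ differ by at most $C|\lambda|^{2m-1}e^{C|z|-z^2/2}$. Each density is at least $ce^{-C|z|-z^2/2}$. Their $\chi^2$ and Kullback--Leibler divergences are therefore at most $C\lambda^{4m-2}$.

Let $t=\epsilon h_*$ for a small constant $\epsilon$. Place $n_t\asymp t^{-d}$ disjoint balls $B(x_l,t)$ in the unit ball of $\R^d$. For independent uniform signs $\omega_l$, put
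\[
f_\omega(x)=t^k\sum_l\omega_l\,\beta((x-x_l)/t),\qquad \mu^\omega=\sum_i\pi_i\,\mu_{a_if_\omega}.
\]
Since $|a_0+a_i|\ge1$ for all $i$, \eqref{eq:shear} shows that different sign vectors give sets of jets at $\Haus_j$-distance at least $ct^{k-j}$. It suffices to show that no procedure recovers $\omega$ with probability above $2/3$.

Reveal the $N$ points of $M_0$ from which the observations were generated. Given these points, the problems of deciding the different signs are independent. The sign $\omega_l$ affects only the points that project to the $l$th ball, and each point does so with probability at most $Ct^d$.

Suppose that $h_*$ equals the first term in \eqref{eq:hstar}. For small $\epsilon$, each ball is empty with probability at least $N^{-1/2}$. These events are pairwise negatively correlated, and $n_t\ge cN/\log N$. By Chebyshev's inequality, some ball is empty with probability tending to one. The probability of recovering $\omega$ is then at most $1/2+o(1)$.

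Otherwise $h_*^k\le\sigma$. At least half of the balls contain at most $2N/n_t$ points. For each of these balls, the divergence between the two signs is at most $CNt^d(t^k/\sigma)^{4m-2}\le C\epsilon\log N$. A test between two laws at Kullback--Leibler divergence $a$ has average error at least $e^{-a}/4$ \citep[Chapter~2]{Tsybakov2009}. So the probability of recovering $\omega$ is at most $(1-N^{-C\epsilon}/4)^{n_t/2}$. Since $\sigma\le1$, we have $n_t\ge N^c$ with $c$ independent of $\epsilon$. The probability therefore tends to zero for small $\epsilon$.
\end{proof}

\appendix
\section{Proof of Lemmas in Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:feet}}
\begin{proof}
The function $g=\frac12\|y-\iota\|^2$ on $M$ has Hessian $\langle\cdot,\cdot\rangle-\langle y-\iota,\Pi\rangle$, which is at least $\lambda$ on $\{g\le g(q)\}$. Along the negative gradient flow from $q$, the norm $\|\nabla g\|$ therefore decreases at rate at least $\lambda$ per unit length. So the trajectory has length $\ell\le\|\nabla g(q)\|/\lambda$ and converges to a critical point $p$, which is a foot. At each point of the trajectory, $\|\nabla g\|$ is at least $\lambda$ times the remaining length. Integrating gives $g(q)-g(p)\ge\lambda\ell^2/2$. Since $d_M(p,q)\le\ell$, both inequalities follow.

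Take $\lambda=1/2$ and $t$ small. Then $\iota^{-1}(B(y,t))$ is covered by at most $m$ intrinsic balls of radius $\sqrt2t$. Each lies in the disc at its center and has volume at most $Ct^d$. For larger $t$, the volume bound is trivial.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sheets}}
\begin{proof}
(a) Write $z=\iota(q)$ and apply Lemma~\ref{lem:feet} with $\lambda=1/2$. For small $t_0$, the foot $p$ satisfies $d_M(p,q)<1/L$. Hence $z=\gamma_p(u)$ with $u=P_p(z-y)$, and \eqref{eq:F} applies.

(b) Put $G_i=F_i\circ\Gamma$, $a_i=\sup_{\|u\|\le t}\|G_i(u)\|$ and $\alpha_i=\|(I-P_i)P\|$. We have $\|P_i(I-P)\|\le\alpha_i$: there is equality if the dimensions agree, and $\alpha_i=1$ otherwise. Let $x$ be the center of $\gamma$. As $x-y\in T^\perp$, we get $\|P_i(x-y)\|\le\alpha_it$. Thus $\nabla G_i(0)$ differs from $(I-P_i)|_T$ by at most $C\alpha_it$. For small $t_0$, it follows that $\alpha_i\le2\|\nabla G_i(0)\|\le Ca_i/t$.

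For $z\in B(y,t)$, write $z=\Gamma(u)+v$ with $u=P(z-y)$. Then $v=F_\gamma(z)\in T^\perp$ and $\|v\|\le Ct$. By the form of $F_i$,
\[
\|F_i(z)-F_\gamma(z)-G_i(u)\|\le C\|P_iv\|\le C\alpha_it\le Ca_i.
\]
Hence $\|F_i-F_\gamma\|_{y,t}\le Ca_i$.

Discard the indices with $a_i=0$. The polynomials $\|G_i(t\,\cdot)\|^2/a_i^2$ have bounded degree and supremum $1$ on the unit ball. A product of nonzero polynomials is nonzero, so by compactness their product has supremum at least $c$. It is also $C$-Lipschitz on the unit ball. So all factors are at least $c/2$ on a common ball of constant radius. Finally, $\|F_i(\gamma(u))-G_i(u)\|\le Ct^k$.

(c) Apply (b) to the equations of all feet of $y$, and pick a point $z=\gamma(u)$ with $u$ in the resulting ball. There is a point $z'\in\iota(M)$ with $\|z-z'\|\le H$, and then $\|z'-y\|\le4t$. By (a), some foot $p$ satisfies $\|F_p(z')\|\le Ct^k$. So $\|F_p(z)\|\le C(H+t^k)$, and (b) gives the claim. Decreasing $t_0$ afterwards does not change $C_1$.
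\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\begin{proof}
By \eqref{eq:jets}, $\varrho_j(J_\gamma,J_q)\le Ct^{k-j}$. For small $t$, the two projectors are at distance less than $1$, so they have the same rank. Since $P(y-x)=0$, we have $\|P_q(y-\iota(q))\|\le Ct^{k-1}$. Lemma~\ref{lem:feet} with $\lambda=\varepsilon/(4\tau)$ gives a foot $p$ of $y$ with $d_M(p,q)\le Ct^{k-1}$. As $k\ge3$, the map $p\mapsto J_p$ is $C$-Lipschitz from $d_M$ to $\varrho_2$, and the claim follows.
\end{proof}

\section{Proof of Lemmas in Section~\ref{sec:poly}}\label{app:poly}

\subsection{Proof of Lemma~\ref{lem:post}}
\begin{proof}
Put $g(z)=\exp(-(\|z-y\|^2-d(y,M)^2)/2\sigma^2)$. For $z\in\iota(M)$,
\[
g(z)\le\exp\big(-c\min_i\|z-z_i\|^2/\sigma^2\big).
\]
If $\|z-y\|\le\tau-\varepsilon/2$, this follows from Lemma~\ref{lem:feet}. Otherwise it holds because $g(z)\le e^{-c/\sigma^2}$ and $\iota(M)$ is bounded. The volume bound then gives $\int g\min_iw_{z_i,\sigma}^a\,d\mu\le C_a\sigma^d$.

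For a foot $p$, we have $\|\gamma_p(u)-y\|^2\le\|\iota(p)-y\|^2+C\|u\|^2$. So if $p$ is visible, then $g(\gamma_p(u))\ge c$ for $\|u\|\le B\sigma$. A visible foot exists, and hence $\int g\,d\mu\asymp\sigma^d$. Both assertions follow on dividing by this integral.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}
\begin{proof}
By \eqref{eq:growth}, for $i\ne l$,
\[
\|F_i(z)\|\le\|F_l(z)\|+C(r_i+r_l)w_{y,t}(z)^{k-1}\le C\max\{r_i,r_l\}\,w_{y,t}(z)^k.
\]
Insert these bounds, and the hypothesis on $F_l(z)$, into the definition of $\phi$.
\end{proof}

\end{document}
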